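# An Exact View of Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qu, Namkoong, and Zeevi (2025) showed that two-armed Thompson Sampling minimizes, in each round, squared regret plus a covariance regularizer, and so resembles a Bellman-optimal policy. We strengthen this theorem in three ways. First, we extend it to any number of possibly correlated arms and recover the whole vector of pulling probabilities. Second, we show that two-armed Thompson Sampling is *exactly* Bellman-optimal when each round is charged the larger of its two error probabilities. This holds for every prior, horizon, and discount factor at once. Third, the same cost measured in regret yields a closed-form correction of the regularizer. The $K$-armed version of the corrected policy has at most $K$ times the Bayes-optimal regret for every prior and horizon. No stationary policy guarantees a smaller factor, and neither Thompson Sampling nor the squared-regret-optimal policy guarantees a finite one.

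**Keywords:** Multi-armed Bandit, Thompson Sampling, Bellman Equation, Online Optimization, Competitive Ratio

## 1. Introduction

**Background and motivation.** The rule of Thompson (1933) pulls each arm with the posterior probability that it is the best. Its regret is well understood (Agrawal and Goyal 2012, Russo and Van Roy 2016), but it was not derived as the solution of a control problem. The index policy of Gittins (1979) was derived in that way. It depends on a discount factor, however, and can settle on an inferior arm forever (Rothschild 1974).

Guha and Munagala (2014) compared Thompson Sampling with the solution of a dynamic program. They counted *mistakes*, meaning pulls of an arm other than the best, and proved that with two arms Thompson Sampling is within a sharp factor of two of the optimum. Sellke and Valiant (2026) extended this bound to any number of independent arms. Both results give approximate optimality, and both concern mistakes rather than regret.

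Qu, Namkoong, and Zeevi (2025), henceforth QNZ, asked what Thompson Sampling optimizes. Write $\pi_t$ for the posterior of the mean rewards $\theta$, $q_t$ for the pulling probabilities, and $r(q_t;\pi_t)$ for the posterior expected regret of round $t$. QNZ introduced the squared regret $\mathcal R^2=\mathbb E\sum_{t\ge0}r^2(q_t;\pi_t)$, which has a stationary Bellman equation. With two arms, its optimal policy chooses the expected reward $x=q_t\cdot\mathbb E_{\pi_t}\theta$ to minimize

$$
\big(\mathbb E_{\pi_t}\max(\theta_1,\theta_2)-x\big)^2+\nu(\pi_t)\,x \tag{1}
$$

for a regularizer $\nu$ computed from the value function. Their main theorem says that Thompson Sampling also minimizes (1), with $\nu^{\rm TS}=\mathrm{Cov}(\theta_1-\theta_2,\mathrm{sign}(\theta_1-\theta_2))$.

That theorem leaves three questions. What replaces (1) when there are more than two arms and $x$ no longer determines $q_t$? Is there a Bellman equation that Thompson Sampling actually solves? And since every stationary two-armed policy has the form (1), with $\nu=2r(q_t;\pi_t)$, which regularizer is provably good for regret?

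**Main contributions and overview of key ideas.** Our main idea is to split the expected loss of a round by arm. If $d_k(\pi)$ is the posterior expected loss of arm $k$, then that arm contributes $q_kd_k(\pi)$. We charge each round its largest contribution,

$$
w(q;\pi)=\max_k q_kd_k(\pi).
$$

This cost is within a factor $K$ of the expected loss. The *balanced policy*, $q_k\propto1/d_k(\pi)$, minimizes it in each round. For two arms and the mistake loss, the balanced policy is Thompson Sampling. Our results are the following.

- **Any number of arms.** Thompson Sampling minimizes a convex objective made of squared regret and a covariance term. The minimizer is unique when the best arm is, and the QNZ theorem is the two-armed scalar case (Theorem 1).
- **Exact optimality.** With two arms, the balanced policy minimizes the *cumulative* cost $\mathbb E\sum_{t<T}w(q_t;\pi_t)$ over all policies, for every prior and every $T$ (Theorem 2). In particular, Thompson Sampling solves a Bellman equation. A nontrivial smooth cost cannot have this property in all models (Proposition 1).
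- **A regret guarantee.** For the regret loss, the balanced policy satisfies $\mathcal R_T\le K\mathcal R_T^*$, where $\mathcal R_T^*$ is the regret of the Bayes-optimal policy that knows $T$ (Theorem 3). With two arms, it is obtained from (1) by an explicit change of regularizer (Corollary 1).
- **Sharpness.** The factor $K$ is optimal among all stationary policies (Theorem 4). For Thompson Sampling and the $\mathcal R^2$-optimal policy, the corresponding factor is infinite (Proposition 2).

Several ingredients have earlier sources. Theorem 1 applies the variational representation of random-utility choice probabilities (Hofbauer and Sandholm 2002, Galichon and Salanié 2022). O'Donoghue and Lattimore (2021) study a related convex program for bandits, whose solution generally differs from Thompson Sampling. Randomizing inversely to cost is the idea behind the Harmonic algorithm of Raghavan and Snir (1994). It is also related to inverse gap weighting (Abe and Long 1999) and regret balancing (Abbasi-Yadkori et al. 2020). With two arms, our regret-balanced policy coincides with two-draw ReMax (Nishimori et al. 2026, Tong et al. 2026). We therefore claim novelty for the optimality theorems, and not for the idea of balancing.

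Section 2 sets up the model, and Section 3 introduces the cost $w$. Section 4 gives the online optimization form and exact optimality. Section 5 makes the comparison with the Bayes-optimal policy. Section 6 collects the proofs.

## 2. Preliminaries

### 2.1. Bayesian stochastic bandits

There are $K\ge2$ arms. The vector of means $\theta$ lies in a Borel set $\Theta\subseteq\mathbb R^K$ and is drawn from a prior $\pi_0$ with finite first moments. A *model* specifies, for each $\theta\in\Theta$ and each arm $k$, a reward law $P_{\theta,k}$ with mean $\theta_k$. Given $\theta$, the entries $Y_{k,n}\sim P_{\theta,k}$ of a reward table are independent, and the $n$-th pull of arm $k$ returns $Y_{k,n}$. The arms are *independent* if $\pi_0$ is a product measure and $P_{\theta,k}$ depends only on $\theta_k$. None of our positive results assumes this.

A policy $Q$ maps the history before round $t=0,1,\dots$ to a probability vector $q_t$, and draws the arm $A_t\sim q_t$ with fresh randomness. Let $A^*$ be the best arm, with ties resolved in favor of the largest index, and let $p_k(\pi)=\mathbb P_\pi(A^*=k)$. Thompson Sampling, denoted $Q^{\rm TS}$, uses $q_t=p(\pi_t)$.

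A *loss* is a family of nonnegative integrable functions $\ell_k(\theta)$. We write

$$
d_k(\pi)=\mathbb E_\pi\ell_k(\theta),\qquad
\mathcal L_T(Q;\pi_0)=\mathbb E\sum_{t<T}\ell_{A_t}(\theta)=\mathbb E\sum_{t<T}\sum_k q_{k,t}d_k(\pi_t),
$$

and $\mathcal L_T^*(\pi_0)=\inf_Q\mathcal L_T(Q;\pi_0)$. The *mistake loss* is $\ell_k=\mathbf 1\{k\ne A^*\}$. The *regret loss* is $\ell_k=\max_j\theta_j-\theta_k$. For the regret loss we write $\mathcal R_T$ and $\mathcal R_T^*$, and

$$
r(q;\pi)=\mathbb E_\pi\max_j\theta_j-q\cdot\mathbb E_\pi\theta .
$$

When $K=2$, let $\Delta=\theta_1-\theta_2$, and let $\Lambda=1$ if $\Delta>0$ and $\Lambda=-1$ otherwise.

### 2.2. An MDP view

We take the posterior as the state. For a function $f$ of the state, let $U_kf(\pi)$ be its expected value after one pull of arm $k$ from the belief $\pi$. These operators are linear and monotone, and

$$
U_jd_k=d_k,\qquad U_jU_k=U_kU_j. \tag{2}
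$$

The first identity is the tower property. The second holds because, for $j\neq k$, both sides average over the posterior given $(Y_{j,1},Y_{k,1})$.

A policy is *stationary* if $q_t=q(\pi_t)$ for a map $q(\cdot)$ that may depend on the model, but not on the time, the horizon, or the initial prior. This class contains the Gittins policy, the $\mathcal R^2$-optimal policy, and Information-Directed Sampling (Russo and Van Roy 2014). A stationary policy is *posterior-only* if it uses the same map in every model, as Thompson Sampling does.

## 3. Two-Sided Stationarization

### 3.1. Worst-arm loss

Squared regret controls regret from one side, through $\mathcal R_T\le\sqrt{T\mathcal R^2}$. We use an objective that is comparable to the loss from both sides. Define

$$
w(q;\pi)=\max_kq_kd_k(\pi),\qquad \mathcal W_T(Q;\pi_0)=\mathbb E\sum_{t<T}w(q_t;\pi_t).
$$

For every policy, prior, and horizon,

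$$
\mathcal W_T(Q;\pi_0)\le\mathcal L_T(Q;\pi_0)\le K\,\mathcal W_T(Q;\pi_0).
$$

The balanced policy $Q^{\rm B}$ is given by

$$
q_k^{\rm B}(\pi)=\frac{h(\pi)}{d_k(\pi)},\qquad h(\pi)=\Big(\sum_j\frac1{d_j(\pi)}\Big)^{-1}.
$$

If some $d_k(\pi)$ vanishes, the policy pulls the first such arm, and we set $h(\pi)=0$. In all cases,

$$
q_k^{\rm B}(\pi)\,d_k(\pi)=h(\pi)\quad\text{for every }k. \tag{3}
$$

Every probability vector $q$ has $q_k\ge q_k^{\rm B}$ for some $k$. Hence $q^{\rm B}$ minimizes $w(\cdot;\pi)$.

**Remark 1 (Thompson Sampling is balanced).** For two arms and the mistake loss, $(d_1,d_2)=(p_2,p_1)$. Therefore $Q^{\rm B}=Q^{\rm TS}$, and the cost is the larger of the two error probabilities:

$$
w(q_t;\pi_t)=\max\big\{\mathbb P_{\pi_t}(A_t=1,A^*=2),\ \mathbb P_{\pi_t}(A_t=2,A^*=1)\big\}.
$$

### 3.2. Bellman equation

With $n$ rounds to go, the Bellman equation for this cost is

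$$
W_n(\pi)=\min_q\Big[w(q;\pi)+\sum_kq_kU_kW_{n-1}(\pi)\Big],\qquad W_0=0. \tag{4}
$$

As with squared regret, the cost is convex in $q$, so randomizing can be strictly better than choosing one arm. Unlike squared regret, $w$ has a kink at its minimizer. Adding a small enough linear term does not move a minimizer that sits at a kink. We will show that, with two arms, the look-ahead term in (4) is always small enough.

## 4. Online Optimization Form

### 4.1. Any number of arms

We first extend the QNZ theorem within its own squared-regret framework. Define

$$
\nu^{\rm TS}(\pi)=2\sum_k\mathrm{Cov}_\pi\big(\theta_k,\mathbf 1\{A^*=k\}\big),\qquad
\kappa(q;\pi)=\sup\sum_k\mathrm{Cov}\big(\theta_k,\mathbf 1\{A=k\}\big).
$$

The supremum runs over all joint laws of $(\theta,A)$ with marginals $\pi$ and $q$. Thus $\kappa$ is the largest covariance between rewards and choices that the frequencies $q$ allow. For $K=2$, we have $\nu^{\rm TS}=\mathrm{Cov}_\pi(\Delta,\Lambda)$.

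**Theorem 1 (Online optimization with $K$ arms).** *For every belief $\pi$, the function*

$$
F(q)=r^2(q;\pi)-\nu^{\rm TS}(\pi)\,\kappa(q;\pi)
$$

*is convex on the simplex and is minimized by $p(\pi)$. If the largest coordinate of $\theta$ is $\pi$-almost surely unique, there is no other minimizer. Moreover, with $x=q\cdot\mathbb E_\pi\theta$,*

$$
F(q)=\Big[\big(\mathbb E_\pi\max_j\theta_j-x\big)^2+\nu^{\rm TS}(\pi)\,x\Big]+\nu^{\rm TS}(\pi)\big[r(q;\pi)-\kappa(q;\pi)\big]+\text{const}, \tag{5}
$$

*and $p(\pi)$ minimizes each of the two brackets separately.*

For $K=2$, the statement about the first bracket is the QNZ theorem. The second bracket selects Thompson's probabilities among all vectors with the same expected reward.

**Remark 2 (Linear regularizers are not enough).** Suppose $p(\pi)$ has at least three positive entries. Then there is a nonzero direction $v$, supported on those entries, with $v\cdot\mathbf 1=v\cdot\mathbb E_\pi\theta=0$. Every objective of the form $r^2(q;\pi)+b\cdot q$ is affine along $v$, so $p(\pi)$ cannot be its unique minimizer.

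### 4.2. Exact optimality

Theorem 1, like (1), describes a single round. The next theorem concerns the whole sequence of decisions.

**Theorem 2 (Exact Bellman optimality).** *Let $K=2$. For every model, loss, prior, and horizon,*

$$
\mathcal W_T(Q^{\rm B};\pi_0)=\min_Q\mathcal W_T(Q;\pi_0).
$$

*The functions $W_n=\mathcal W_n(Q^{\rm B};\cdot)$ solve (4), the minimum there is attained at $q^{\rm B}(\pi)$, and*

$$
-d_2\le U_2W_n-U_1W_n\le d_1\qquad\text{for all }n\ge0. \tag{6}
$$

*The same policy minimizes $\mathbb E\sum_{t\ge0}\beta_tw(q_t;\pi_t)$ for every sequence $\beta_0\ge\beta_1\ge\dots\ge0$. For the mistake loss, this policy is Thompson Sampling.*

In particular, for every $\gamma\in(0,1)$, the discounted value $W$ of Thompson Sampling solves the stationary Bellman equation

$$
W(\pi)=\min_q\Big[\max\{q_1p_2(\pi),\,q_2p_1(\pi)\}+\gamma\sum_kq_kU_kW(\pi)\Big],
$$

and $q=p(\pi)$ attains the minimum.

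Inequality (6) explains how a policy that never looks ahead can be optimal. Its middle term is the future advantage of pulling arm 1 rather than arm 2, the analogue of the quantity behind what QNZ call tension. It depends on the horizon and on how informative each arm is. Yet it always lies between $-d_2$ and $d_1$, the two slopes of $w$ at its kink.

### 4.3. The role of the kink

Any policy is trivially optimal for a nonnegative cost that vanishes on its own decisions. Apart from this degenerate case, the shape of $w$ is forced from below.

**Proposition 1 (The kink is necessary).** *Let $K=2$, with the mistake loss or the regret loss. Let $c(q;\pi)\in[0,\infty)$ be a stage cost that does not depend on the model, with $c(q^{\rm B}(\pi);\pi)=0$ at point masses $\pi$. Suppose $Q^{\rm B}$ minimizes $\mathbb E\sum_{t<T}c(q_t;\pi_t)$ for every model, prior, and horizon. Then, at every finitely supported $\pi$ with $h(\pi)>0$,*

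$$
c(q;\pi)\ge\frac{c(q^{\rm B};\pi)}{w(q^{\rm B};\pi)}\,w(q;\pi)\qquad\text{for all }q.
$$

*Consequently, $c(\cdot;\pi)$ is not differentiable at $q^{\rm B}$ unless it vanishes there.*

Exact optimality in all models therefore cannot come from squared regret, or from any other smooth cost that is positive at Thompson's probabilities.

## 5. Thompson vs. the Bayes Optimum

### 5.1. A guarantee for every prior and horizon

For any policy, summing the *largest* contribution $q_kd_k$ over the rounds controls that policy's loss. Summing the *smallest* contribution gives a lower bound on the loss of every policy.

**Theorem 3 (Competitive guarantee).** *For every $K$, model, loss, prior, horizon, and policy $Q$,*

$$
\mathbb E^{Q}\sum_{t<T}\min_kq_{k,t}d_k(\pi_t)\le\mathcal L_T^*(\pi_0). \tag{7}
$$

*In particular, $\mathcal L_T(Q^{\rm B};\pi_0)\le K\mathcal L_T^*(\pi_0)$.*

For the rest of this section, the loss is regret. The balanced policy is then

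$$
q^{\rm B}_{k}(\pi)\ \propto\ \frac1{\mathbb E_{\pi}\max_j\theta_j-\mathbb E_{\pi}\theta_k}.
$$

It requires no tuning and no value function. By Theorem 3, it inherits the growth rate of $\mathcal R_T^*$ under the given prior, whether that rate is bounded, logarithmic, or polynomial. The policy may favor several arms too evenly when $K$ is large, and we do not claim that it outperforms Thompson Sampling on every instance.

### 5.2. The two regularizers

**Corollary 1 (Corrected regularizer).** *Let $K=2$. At beliefs with $\mathbb E_\pi|\Delta|>0$, the balanced policy pulls arm 1 with probability $\mathbb E_\pi\Delta_+/\mathbb E_\pi|\Delta|$. It minimizes (1) with the regularizer*

$$
\nu^{\rm B}=\mathbb E_\pi|\Delta|-\mathbb E_\pi\Delta\cdot\frac{\mathbb E_\pi\Delta}{\mathbb E_\pi|\Delta|}
\qquad\text{in place of}\qquad
\nu^{\rm TS}=\mathbb E_\pi|\Delta|-\mathbb E_\pi\Delta\cdot\mathbb E_\pi\Lambda .
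$$

*Let $e_+=\mathbb E_\pi[\Delta\mid\Delta>0]$ and $e_-=\mathbb E_\pi[-\Delta\mid\Delta\le0]$. For every prior and horizon,*

$$
\mathcal R_T(Q^{\rm B})\le2\mathcal R_T^*,\qquad
\mathcal R_T(Q^{\rm TS})\le2\mathcal R_T^*+\mathbb E^{\rm TS}\sum_{t<T}\big(p_1p_2\,|e_+-e_-|\big)(\pi_t),
$$

*where a summand is zero if $p_1p_2=0$.*

The covariance factorization in QNZ reads $\nu^{\rm TS}=2p_1p_2(e_++e_-)$. It records the sum of the two conditional gaps. By the corollary, any regret of Thompson Sampling beyond twice the optimum is controlled by their difference.

**Remark 3 (Tilting).** With two arms, $Q^{\rm B}$ is Thompson Sampling under the prior reweighted by $|\Delta|$. Regret under the original prior is proportional to mistakes under the reweighted one. The factor two in Corollary 1 is thus a version of the Guha–Munagala bound for a reweighted, generally correlated, prior. This reduction is special to two arms.

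Call a stationary policy *$C$-competitive* in a model if $\mathcal R_T(Q;\pi_0)\le C\mathcal R_T^*(\pi_0)$ for all priors and horizons. Neither of the two main policies studied by QNZ has such a guarantee uniformly over models.

**Proposition 2 (Unbounded ratios).** *For each $C<\infty$, there is an instance with two independent arms and bounded rewards in which $\mathcal R_T(Q^{\rm TS})>C\mathcal R_T^*$ for some $T$. There is also such an instance in which every $\mathcal R^2$-optimal policy $Q$ has $\mathcal R_T(Q)>C\mathcal R_T^*$ for some $T$.*

The second statement has a simple cause. Squaring penalizes fluctuations in posterior regret, so an $\mathcal R^2$-optimal policy may postpone a useful observation that could reveal the problem to be hard.

### 5.3. The best possible factor

Could another stationary Bellman equation, or further policy improvement, give a better factor? It could not.

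**Theorem 4 (Optimality of the factor $K$).** *Let $K\ge2$ and $1\le C<K$.*

*(a) There is a model with two parameter values and bounded rewards in which no stationary policy is $C$-competitive. For $K=2$, its arms are independent.*

*(b) For every posterior-only policy $Q$, there is an instance with $K$ independent arms and a horizon $T$ such that $\mathcal R_T(Q)>C\mathcal R_T^*$.*

*(c) A posterior-only policy that is $K$-competitive in every model agrees with $Q^{\rm B}$ at every finitely supported belief with $h>0$.*

Theorems 3 and 4(a) show that the optimal competitive ratio of stationary policies is exactly $K$. Part (b) shows that the dimension-free mistake bound of Sellke and Valiant (2026) has no regret analogue among posterior-only policies. For $K\ge3$, we do not know whether a stationary policy that uses the model can beat $K$ on independent arms.

### 5.4. More than two arms

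Theorems 1, 3, and 4 hold for all $K$. Theorem 2 does not.

**Proposition 3 (Three arms).** *There are three-armed instances, in which regret and mistakes coincide, where $Q^{\rm B}$ does not minimize $\mathcal W_T$ and where $\mathcal L_T(Q^{\rm TS})/\mathcal L_T^*$ is arbitrarily large.*

With three dependent arms, then, Thompson Sampling cannot be optimal for any objective that is within constant factors of its mistake count. Exact optimality for three or more independent arms, under some other natural cost, is left open.

## 6. Proofs

### Proof of Theorem 1

Let $M=\mathbb E_\pi\max_j\theta_j$, and abbreviate $\nu=\nu^{\rm TS}(\pi)$ and $p=p(\pi)$. For any coupling of $\theta\sim\pi$ and $A\sim q$,

$$
\sum_k\mathrm{Cov}(\theta_k,\mathbf 1\{A=k\})=\mathbb E\theta_A-q\cdot\mathbb E_\pi\theta .
$$

Taking $A=A^*$ gives $\nu=2r(p)\ge0$. Taking the supremum over couplings gives

$$
D(q):=r(q)-\kappa(q)=\inf\mathbb E\big[\max_j\theta_j-\theta_A\big].
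$$

Hence $D\ge0$ and $D(p)=0$. The independent coupling shows that $D\le r$. Mixing couplings shows that $D$ is convex. Now

$$
F(q)=r^2(q)-\nu r(q)+\nu D(q)=\big(r(q)-r(p)\big)^2+\nu D(q)-r^2(p).
$$

So $F$ is convex and is minimized at $p$. Substituting $r=M-x$ gives (5), with constant $-\nu M$. Up to a constant, its first bracket is $(r(q)-r(p))^2$, and its second bracket is $D(q)$. Both are minimized at $p$.

For uniqueness, let $q$ be any minimizer. If $\nu>0$, then $D(q)=0$. If $\nu=0$, then $D(q)\le r(q)=r(p)=0$. Let $g(\theta)$ be the gap between the two largest coordinates of $\theta$. For every coupling, every $k$, and every $\varepsilon>0$,

$$
|q_k-p_k|\le\mathbb P(A\ne A^*)\le\mathbb P_\pi(g<\varepsilon)+\varepsilon^{-1}\mathbb E\big[\max_j\theta_j-\theta_A\big].
$$

Take the infimum over couplings, and then let $\varepsilon\to0$. If $g>0$ almost surely, this gives $q=p$. ∎

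### Proof of Theorem 2

We use induction on the advantage of one arm, interchanging the order of two pulls. This device is classical for two-armed bandits (Feldman 1962, Berry 1972), and the interchange identity also appears in the benefit-function recursion of QNZ.

Write $(b_1,b_2)=q^{\rm B}(\pi)$, so that $b_1d_1=b_2d_2=h$. The functions $W_n=\mathcal W_n(Q^{\rm B};\cdot)$ satisfy $W_0=0$ and

$$
W_{n+1}=h+b_1U_1W_n+b_2U_2W_n .
$$

Since $h\le d_1$, (2) gives $0\le W_n\le nd_1$. All expectations below are therefore finite. Put $G_n=U_2W_n-U_1W_n$. The recursion yields

$$
W_{n+1}-U_1W_n=b_2(d_2+G_n),\qquad W_{n+1}-U_2W_n=b_1(d_1-G_n). \tag{8}
$$

**The bound (6).** We have $G_0=0$. Suppose $-d_2\le G_n\le d_1$ at every belief. Balance gives $b_2(d_1+d_2)=d_1$ and $b_1(d_1+d_2)=d_2$. So (8) implies that, at every belief,

$$
0\le W_{n+1}-U_1W_n\le d_1,\qquad 0\le W_{n+1}-U_2W_n\le d_2 .
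$$

Because $U_1$ and $U_2$ commute,

$$
G_{n+1}=U_2\big(W_{n+1}-U_1W_n\big)-U_1\big(W_{n+1}-U_2W_n\big).
$$

By monotonicity and (2), the first term lies in $[0,d_1]$ and the subtracted term lies in $[0,d_2]$. This proves (6) for $n+1$.

**The Bellman equation.** Let $q=(u,1-u)$. By (3) and (6),

$$
w(q;\pi)=h+\max\{(u-b_1)d_1,\,-(u-b_1)d_2\}\ge h+(u-b_1)G_n .
$$

Also $\sum_kq_kU_kW_n=U_2W_n-uG_n$. Adding the two and using (8),

$$
w(q;\pi)+\sum_kq_kU_kW_n\ \ge\ h-b_1G_n+U_2W_n=W_{n+1},
$$

with equality at $u=b_1$. This is (4).

**Optimality.** Under any policy $Q$, the last inequality gives

$$
\mathbb E\,w(q_t;\pi_t)\ge\mathbb E\,W_{T-t}(\pi_t)-\mathbb E\,W_{T-t-1}(\pi_{t+1}),\qquad t<T.
$$

Summing over $t$ yields $\mathcal W_T(Q;\pi_0)\ge W_T(\pi_0)$. For nonincreasing weights, summation by parts gives

$$
\mathbb E\sum_{t<T}\beta_tw(q_t;\pi_t)=\sum_{n=1}^{T-1}(\beta_{n-1}-\beta_n)\,\mathcal W_n(Q;\pi_0)+\beta_{T-1}\mathcal W_T(Q;\pi_0).
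$$

The policy $Q^{\rm B}$ minimizes each term. Monotone convergence as $T\to\infty$ completes the proof. ∎

### Test models

The next constructions use two kinds of arms. Let $\pi$ have finite support.

- Arm $k$ is *revealing* if it pays $\theta_k\pm s(\theta)$ with equal probabilities, where $s$ is chosen so that all these values are distinct. One pull identifies $\theta$.
- Arm $j$ is *$N$-opaque* if it pays a constant $a$ with probability $1-1/N$, and *jumps* to $a+N(\theta_j-a)$ otherwise. Here $a$ is not a possible value of $\theta_j$. The mean is $\theta_j$. Observing $a$ leaves the belief unchanged, and a jump reveals $\theta_j$.

In the model $\mathsf M(k,N)$, arm $k$ is revealing and all other arms are $N$-opaque.

### Proof of Proposition 1

Fix $\pi$, $q$, and $k$. Put $b=q^{\rm B}(\pi)$ and $c_0=c(b;\pi)$, and note that $b_k>0$. In $\mathsf M(k,N)$, every posterior is $\pi$ conditioned on a subset of its support. The stage costs of $Q^{\rm B}$ are therefore bounded uniformly in $N$. A jump occurs within $T$ rounds with probability at most $T/N$. As $N\to\infty$, the total cost of $Q^{\rm B}$ thus tends to

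$$
v_T=c_0\sum_{t<T}(1-b_k)^t .
$$

The cost of using $q$ once and then following $Q^{\rm B}$ tends to $c(q;\pi)+(1-q_k)v_{T-1}$. By optimality, this is at least $v_T$. Letting $T\to\infty$ gives

$$
c(q;\pi)\ge c_0\,q_k/b_k=c_0\,q_kd_k/h .
$$

Maximizing over $k$ proves the inequality. It is an equality at the interior point $b$. As a function of $q_1$, the lower bound has slopes $-c_0d_2/h$ and $c_0d_1/h$ on the two sides of $b_1$. If $c_0>0$, this rules out differentiability. ∎

### Proof of Theorem 3

We simulate a competitor on stored observations, a device also used by Sellke and Valiant (2026). Fix a policy $Q'$. Run $Q$ and $Q'$ on the same $\theta$ and the same reward table, with independent randomization. Let $\xi'$ denote all the randomness of $Q'$. Let $N_k(t)$ and $N'_k(t)$ count the pulls of arm $k$ before round $t$ by $Q$ and $Q'$, respectively.

Let $\mathcal F_t$ be generated by $\xi'$ and the history of $Q$ before round $t$. The variable $\xi'$ is independent of $\theta$, the table, and the randomness of $Q$ taken together. So, given $\mathcal F_t$, the variables $\theta\sim\pi_t$ and $A_t\sim q_t$ are independent.

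For $t<T$, replay $Q'$ from the start, using $\xi'$ and the $t$ table entries that $Q$ has already seen. Stop at its first request for an unseen entry, and let $J_t$ be the requested arm. Then $J_t$ is $\mathcal F_t$-measurable.

This request is among the first $t+1\le T$ pulls of $Q'$. Up to and including it, the replay agrees with the true run of $Q'$. Hence

$$
N_{J_t}(t)+1\le N'_{J_t}(T).
$$

Fix $k$, and consider the rounds $t<T$ with $A_t=J_t=k$. In these rounds the numbers $N_k(t)+1$ are distinct, and they lie in $\{1,\dots,N'_k(T)\}$. On every sample path, therefore,

$$
\sum_{t<T}\mathbf 1\{A_t=J_t=k\}\le N_k'(T).
$$

Multiply by $\ell_k(\theta)\ge0$, sum over $k$, and take expectations. Conditioning the $t$-th term on $\mathcal F_t$ gives

$$
\mathbb E\sum_{t<T}q_{J_t,t}\,d_{J_t}(\pi_t)\le\mathcal L_T(Q';\pi_0).
$$

Each summand is at least $\min_kq_{k,t}d_k(\pi_t)$. Taking the infimum over $Q'$ proves (7). For $Q=Q^{\rm B}$, the left side of (7) equals $\mathcal L_T(Q^{\rm B};\pi_0)/K$ by (3). ∎

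### Proof of Corollary 1

Here $d_1=\mathbb E_\pi(-\Delta)_+$ and $d_2=\mathbb E_\pi\Delta_+$. So $q_1^{\rm B}=d_2/(d_1+d_2)=\mathbb E_\pi\Delta_+/\mathbb E_\pi|\Delta|$.

The unconstrained minimizer of (1) is $\mathbb E_\pi\max(\theta_1,\theta_2)-\nu/2$. It equals the expected reward of $q^{\rm B}$ when

$$
\nu=2r(q^{\rm B};\pi)=\frac{4d_1d_2}{d_1+d_2}=(d_1+d_2)-\frac{(d_2-d_1)^2}{d_1+d_2}=\nu^{\rm B}.
$$

The first regret bound is Theorem 3. For Thompson Sampling, the two contributions $q_kd_k$ are $p_1p_2e_-$ and $p_1p_2e_+$. Their sum is twice their minimum plus their absolute difference. Applying (7) gives the second bound. ∎

### Proof of Proposition 2

**Thompson Sampling.** Let $\theta_2=0$. Let $\theta_1=1$ with probability $\varepsilon$, and $\theta_1=-\varepsilon$ otherwise. Rewards are noiseless. Pulling arm 1 first shows that $\mathcal R_T^*\le\varepsilon$ for all $T$.

Until it learns $\theta_1$, Thompson Sampling pulls arm 1 with probability $\varepsilon$ and incurs regret $\varepsilon(1-\varepsilon^2)$ per round. Hence $\mathcal R_T(Q^{\rm TS})\to1-\varepsilon^2$ as $T\to\infty$. Take $\varepsilon$ small.

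**The $\mathcal R^2$-optimal policy.** Let $1/\varepsilon$ be an integer larger than $320$, and put $N=\varepsilon^{-3}$. Let $\theta_1=\pm1$ with equal probabilities, and make arm 1 $N$-opaque with $a=0$. Independently, let $\theta_2$ equal $2$, $0$, $-2$ with probabilities $\varepsilon^2$, $\varepsilon^3$, $1-\varepsilon^2-\varepsilon^3$. Arm 2 is noiseless. At the prior,

$$
d_1=2\varepsilon^2+\varepsilon^3/2\in[2\varepsilon^2,3\varepsilon^2],\qquad d_1\le d_2\le3 .
$$

*The optimal squared regret is small.* Consider the following policy.

1. Pull arm 1 until it jumps. This takes $N$ rounds on average and contributes at most $9\varepsilon^4N=9\varepsilon$ to $\mathcal R^2$.
2. Then choose arm 2 with probability $\varepsilon^2$ per round, until it has been pulled. In this phase $d_1\le4\varepsilon^2$ and $d_2\le3$, so $r\le7\varepsilon^2$. The contribution is at most $49\varepsilon^4/\varepsilon^2=49\varepsilon^2$.
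3. Then pull the best arm forever.

Thus $\inf_Q\mathcal R^2(Q)\le10\varepsilon<1/32$.

*Small squared regret forces large regret.* Let $Q$ be any policy with $\mathcal R^2(Q)\le1/32$. Let $E$ be the event that it pulls arm 2 before arm 1 has jumped. The first such pull shows $\theta_2=0$ with conditional probability $\varepsilon^3$. In that case $d_1=d_2=1/2$ until arm 1 jumps, which takes at least $N$ further rounds in expectation. Hence

$$
\mathcal R^2(Q)\ge\mathbb P(E)\,\varepsilon^3N/4=\mathbb P(E)/4,
$$

and so $\mathbb P(E)\le1/8$.

The first $N$ table entries of arm 1 are all zero with probability $(1-1/N)^N\ge1/4$. With probability at least $1/8$, the belief therefore equals the prior throughout the first $N$ rounds. This gives

$$
\mathcal R_N(Q)\ge\tfrac18\cdot N\cdot2\varepsilon^2=\frac1{4\varepsilon}.
$$

On the other hand, pulling arm 2 first identifies the best arm unless $\theta_2=0$. So $\mathcal R_N^*\le3+\varepsilon^3N/2\le4$, and the ratio is at least $1/(16\varepsilon)$. ∎

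### Proof of Theorem 4

**Part (a).** We build a model in which each arm is indispensable at its own time scale. A competitive stationary policy must serve all these scales from every belief. This forces it to incur about a fraction $1/C$ of its regret on each of the $K$ arms.

*The model.* Label the arms $0,\dots,K-1$. Choose an integer $\Gamma>2C$ so large that $\eta=2C/\Gamma$ satisfies $K(1-\eta)^2>C$. Set

$$
L_m=\Gamma^m\quad(1\le m\le K),\qquad \rho_0=1,\qquad \rho_m=\frac{\rho_{m-1}^{\,L_{m+1}}}{2L_{m+1}}\quad(1\le m<K).
$$

The two parameter values are $\theta^-=(0,-L_1,\dots,-L_{K-1})$ and $\theta^+=(0,1,\dots,1)$. Arm $0$ always pays $0$. Under $\theta^-$, arm $m\ge1$ always pays $-L_m$. Under $\theta^+$, it pays $-L_m$ with probability $\rho_m$, and $(1+\rho_mL_m)/(1-\rho_m)$ otherwise.

Identify a belief with the odds $z$ of $\theta^+$ against $\theta^-$. Suppose, for a contradiction, that a stationary policy $Q$ with map $q(z)$ is $C$-competitive. Under $\theta^-$, its belief is the Markov chain

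$$
z_{t+1}=z_t\rho_{A_t},\qquad A_t\sim q(z_t).
$$

Let $\mathbb E_z$ denote expectation for this chain started at $z\in(0,1]$. Define

$$
g(z,0)=z,\qquad g(z,m)=L_m\ \ (m\ge1),\qquad S_T=\sum_{t<T}g(z_t,A_t).
$$

Under $\theta^-$, the regret of round $t$ is $L_{A_t}$ if $A_t\ge1$, and zero otherwise. Under $\theta^+$, it is $\mathbf 1\{A_t=0\}$. A history with no positive reward has likelihood ratio $z_t/z$. So the probability of $A_t=0$ under $\theta^+$ is at least $\mathbb E_z[(z_t/z)\mathbf 1\{A_t=0\}]$. Averaging over the prior,

$$
\mathbb E_zS_T\le(1+z)\,\mathcal R_T(Q;z)\le C(1+z)\,\mathcal R_T^*(z). \tag{9}
$$

*Each arm $m\ge1$ is needed at its own scale.* Let $T_m(z)=\lceil1/(z\rho_m)\rceil$. Consider the policy that pulls arm $m$ once, keeps it if the reward is positive, and otherwise switches to arm $0$. Its regret over $T_m(z)$ rounds, multiplied by $1+z$, is $L_m+(T_m(z)-1)z\rho_m\le L_m+1$. By (9),

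$$
\mathbb E_zS_{T_m(z)}\le C(L_m+1). \tag{10}
$$

Put $H=L_{m+1}$. We claim that $S_{T_m(z)}\ge H$ on every path that avoids arm $m$ in these rounds. This is clear if an arm above $m$ is pulled, or if arms $1,\dots,m-1$ are pulled at least $H$ times in total. In the remaining case, $z_t\ge z\rho_{m-1}^H=2Hz\rho_m$ throughout. Also $T_m(z)\ge1/\rho_m\ge2H$, so arm $0$ is pulled at least $T_m(z)/2$ times. These pulls contribute at least $T_m(z)Hz\rho_m\ge H$, which proves the claim.

Markov's inequality and (10) now give

$$
\mathbb P_z\big(\text{arm }m\text{ is pulled in the first }T_m(z)\text{ rounds}\big)\ge1-\frac{C(L_m+1)}{L_{m+1}}\ge1-\eta. \tag{11}
$$

*Each arm takes its share.* Start the chain at $z_0=1$. Fix $B>0$, and let $\sigma=\min\{t:S_t\ge B\}$. At any time $t<\sigma$, arms other than $0$ have been pulled fewer than $B$ times. So round $t$ adds at least $\rho_{K-1}^B$ to the sum, and $\sigma$ is bounded. Define

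$$
X_k=\mathbb E_1\sum_{t<\sigma}g(z_t,A_t)\mathbf 1\{A_t=k\}.
$$

Then

$$
B\le\mathbb E_1S_\sigma=\sum_kX_k\le B+L_{K-1}. \tag{12}
$$

Fix $m\ge1$. Divide time into blocks at the stopping times $\tau_0=0$ and $\tau_{i+1}=\tau_i+T_m(z_{\tau_i})$. Let $J$ be the number of blocks that start before $\sigma$. These blocks cover all rounds before $\sigma$, and the event $\{\tau_i<\sigma\}$ is determined at time $\tau_i$. The strong Markov property and (10) give

$$
B\le C(L_m+1)\,\mathbb E_1J .
$$

By (11), the expected number of these blocks that contain a pull of arm $m$ is at least $(1-\eta)\mathbb E_1J$. All of these blocks except the last end before $\sigma$. Since $L_m/(L_m+1)\ge1-\eta$,

$$
X_m\ge L_m\big((1-\eta)\mathbb E_1J-1\big)\ge(1-\eta)^2B/C-L_m . \tag{13}
$$

For arm $0$, apply (9) with $T=1$ and compare with pulling arm $0$. This gives

$$
\bar g(z):=\sum_kq_k(z)g(z,k)\le Cz\le C.
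$$

Every other arm costs at least $\Gamma$, so $1-q_0(z)\le C/\Gamma\le\eta$. Hence $q_0(z)z\ge(1-\eta)\bar g(z)/C$. Summing over $t<\sigma$ and taking expectations,

$$
X_0\ge(1-\eta)\,\mathbb E_1S_\sigma/C\ge(1-\eta)^2B/C. \tag{14}
$$

Combine (12)–(14), divide by $B$, and let $B\to\infty$. We obtain $C\ge K(1-\eta)^2$, which contradicts the choice of $\Gamma$. When $K=2$, arm $0$ is known, so the arms are independent.

**Part (b).** Let the $\theta_k$ be independent, equal to $0$ with probability $\varepsilon$ and to $1$ otherwise. Every arm has $d_k=d:=\varepsilon(1-\varepsilon^{K-1})$. At this prior, the policy gives some arm $k$ probability at most $1/K$. Make that arm noiseless and the others $N$-opaque.

While the belief equals the prior, each round leaves it unchanged with probability at least $(1-1/K)(1-1/N)$. Thus

$$
\mathcal R_T(Q)\ge d\sum_{t<T}\big[(1-1/K)(1-1/N)\big]^t .
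$$

A competitor can pull arm $k$, keep it if $\theta_k=1$, and otherwise move to a fixed other arm. So $\mathcal R_T^*\le d+T\varepsilon^2$. Choose $T$ and $N$ so that the sum exceeds $C$, and then take $\varepsilon$ small.

**Part (c).** Let $q$ be the policy's vector at a finitely supported $\pi$ with $h(\pi)>0$. In $\mathsf M(k,N)$, pulling arm $k$ first shows that $\mathcal R_T^*(\pi)\le d_k$. Under the policy, each round leaves $\pi$ unchanged with probability at least $1-q_k-1/N$. Letting $T\to\infty$ in the competitive bound gives

$$
\frac{r(q;\pi)}{q_k+1/N}\le Kd_k.
$$

Letting $N\to\infty$, we obtain $q_kd_k\ge r(q;\pi)/K$ for every $k$. The left sides sum to $r(q;\pi)$, so all these inequalities are equalities. Hence $q=q^{\rm B}(\pi)$. ∎

### Proof of Proposition 3

Let $(J,I)$ be uniform on $\{(1,2),(1,3),(2,1),(2,3)\}$, and let $\theta_k=J+\mathbf 1\{k=I\}$. Arm $I$ is the best and every other arm has gap one, so regret and mistakes coincide.

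Arm $J$ pays $J\pm10I$ with equal probabilities. Every other arm $k$ pays $-J$ with probability $1-1/N$, and jumps to $-J+N(\theta_k+J)$ otherwise. For large $N$, a pull of arm $J$ reveals $(J,I)$. Any other pull, unless it jumps, reveals only $J$. We first let $N\to\infty$ with $T$ fixed. Stage costs are at most one, so jumps contribute $O(T^2/N)$ and vanish in this limit.

Suppose $J$ is known and $I$ is not. Then $d_J=1$, and the other two losses are $1/2$. The balanced policy pays $w=1/5$ per round and pulls arm $J$ with probability $1/5$. Its remaining cost tends to $1$ as $T\to\infty$.

At the prior, $d=(3/4,3/4,1/2)$. So $q^{\rm B}=(2/7,2/7,3/7)$ and $h=3/14$, and

$$
\lim_{T\to\infty}\lim_{N\to\infty}\mathcal W_T(Q^{\rm B})=\frac3{14}+\frac57=\frac{13}{14}.
$$

Using $(1/2,1/2,0)$ in the first round and $Q^{\rm B}$ afterwards gives $3/8+1/2=7/8$, which is smaller.

Thompson Sampling misses arm $J$ in the first round with probability $3/4$. It then never pulls arm $J$, because that arm is known to be suboptimal. As $N\to\infty$, its expected number of mistakes is therefore at least $3(T-1)/8$. Two well-chosen pulls identify $I$, so $\mathcal L_T^*\le2$. Taking $T$ large, and then $N$ large, proves both claims. ∎
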